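# Stochastic Shortest Path: Instance-Optimal, Minimax, Parameter-Free and Horizon-Free Regret under General Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in stochastic shortest path (SSP) problems with $S$ states, $A$ actions and costs in $[0,1]$, assuming only that a proper policy exists. We determine the optimal regret on each instance $M$. Every consistent algorithm has expected regret at least $(\mathcal C(M)-o(1))\log K$ over $K$ episodes, and a single algorithm attains this constant on all instances, including those with zero-cost cycles or several optimal policies. The same algorithm is parameter-free and has regret $\widetilde O(B_\star\sqrt{SAK}+B_\star S^2A)+O(\log T_\star)$ with high probability for all $K$. Here $B_\star\ge1$ and $T_\star$ bound the expected cost and duration of the optimal policy. This strengthens the main result of Tarbouriech et al. (2021) from worst-case optimality to optimality on every instance, and it answers their question on general costs.

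## 1 Introduction

In an SSP problem, an agent pays for each step until it reaches a goal state. In the online version it knows neither the costs nor the transitions. Its regret compares the cost of $K$ episodes with that of the best policy that reaches the goal. Tarbouriech et al. (2021) proposed three properties for a learner, and we add a fourth.

- **Desired property 1: Minimax.** Up to logarithms and lower-order terms, the regret matches the lower bound $\Omega(B_\star\sqrt{SAK})$ of Rosenberg et al. (2020), for $B_\star\ge1$.
- **Desired property 2: Parameter-free.** Neither $B_\star$ nor $T_\star$ is an input.
- **Desired property 3: Horizon-free.** The bound is at most logarithmic in $T_\star$.
- **Desired property 4: Instance-optimal.** On each instance, the expected regret grows as slowly as consistency allows, with the exact leading constant.

Zero-cost cycles make the fourth property delicate. No finite sample distinguishes a free loop from one that very rarely leads to the goal, although the two can have very different optimal values. The usual remedy is to raise all costs slightly. However, the optimal constant of the perturbed problem need not converge to that of the original problem (App. A).

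**Related Work.** The minimax rate is due to Cohen et al. (2021) and Tarbouriech et al. (2021). Other algorithms attain it as well (Chen et al., 2021; Xu et al., 2026). Dann et al. (2023) reduced the additive term for unknown $B_\star$ to $B_\star S^2A$. Chen et al. (2023) showed that some dependence on $T_\star$ is unavoidable under general costs. Chen et al. (2022) obtained polylogarithmic regret with a constant polynomial in the inverse minimum cost. We know of no earlier exact instance-dependent rate for SSP.

| Work | Worst-case regret, up to logarithms | Needs | Horizon-free | Instance-optimal |
|---|---|---|---|---|
| Cohen et al. (2021) | $B_\star\sqrt{SAK}+T_\star^4S^2A$ | $B_\star,T_\star$ | No | Not shown |
| Tarbouriech et al. (2021) | $B_\star\sqrt{SAK}+B_\star^3S^3A$ | $T_\star$ | Yes | Not shown |
| Tarbouriech et al. (2021) | $B_\star\sqrt{SAK}+B_\star^3S^3A+T_\star/\mathrm{poly}(K)$ | $K$ | No | Not shown |
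| Dann et al. (2023) | $B_\star\sqrt{SAK}+B_\star S^2A$ | All policies proper | Logarithmic in total time | Not shown |
| **This work** | $B_\star\sqrt{SAK}+B_\star S^2A+\log T_\star$ | **Nothing** | **Yes** | **Yes** |

*Table 1: Guarantees for online SSP when $B_\star\ge1$.*

**Contributions.**

- We identify the optimal coefficient $\mathcal C(M)$ of $\log K$ on every instance, with matching upper and lower bounds and arbitrary cost distributions.
- We give one algorithm with all four properties under general costs. Tarbouriech et al. (2021, Sect. 5) asked whether the first three are compatible.
- We prove a finite-time polylogarithmic bound for the same algorithm, with no dependence on a minimum cost.

**Additional Related Work.** ***Instance optimality:*** Our constant belongs to the line of Lai and Robbins (1985) and Graves and Lai (1997). Solving an estimated allocation problem and then testing is an established design (Combes et al., 2017; Dong and Ma, 2023; Wagenmaker and Foster, 2023). The closest results concern communicating average-reward MDPs. Boone and Maillard (2025) give a lower bound over flows, and Boone (2025) attains it, using the free information provided by all optimal pairs. We borrow both ideas. In their setting every step advances the horizon, whereas one SSP episode can contain arbitrarily many free steps. For bandits, Ménard and Garivier (2017) combine minimax and asymptotic optimality.

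***Techniques:*** Monotone optimistic operators come from Zhang et al. (2021). Our confidence bound uses the dual likelihood form of Honda and Takemura (2010). Our gap argument is a potential-function version of the clipping of Simchowitz and Jamieson (2019).

## 2 Preliminaries

Let $\mathcal S$ be the states, $\mathcal A$ the actions, $s_0\in\mathcal S$ the initial state and $g\notin\mathcal S$ the goal. Put $\mathcal X=\mathcal S\times\mathcal A$. For $Z\subseteq\mathcal X$, let $\mathcal S_Z$ be the set of states that occur in $Z$.

A *model* $M$ assigns to each pair $x$ a law $M_x$ for the outcome (cost, next state) in $\mathcal O=[0,1]\times(\mathcal S\cup\{g\})$. Its mean cost is $c(x)$ and its transition vector is $P_x$. Fix $\mathcal M$ to be either the class of all models or the class in which cost and next state are independent. Both classes are weakly compact, and all results hold for either choice.

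**Assumption 1.** Some policy is *proper*: it reaches $g$ almost surely from every state.

An *instance* is a model in $\mathcal M$ satisfying this assumption. It has a proper deterministic policy $\pi^\star$ that is best among proper policies at every state. The value $V^\star$ of this policy solves the Bellman equation with $V^\star(g)=0$ (Bertsekas and Tsitsiklis, 1991; Bertsekas and Yu, 2013). Hence the *gaps*
$$\Delta(s,a)=c(s,a)+P_{s,a}V^\star-V^\star(s)$$
are nonnegative and vanish on $\pi^\star$. Let $\Delta_{\min}$ be the smallest positive gap, or $1$ if there is none. Let $T_\star$ be the largest expected time to the goal under $\pi^\star$. Write
$$B_\star=\max_sV^\star(s),\qquad b=B_\star+2,\qquad v_0=V^\star(s_0).$$

**Learning formulation.** At step $t$ the agent plays $x_t=(s_t,a_t)$ and observes $(c_t,s'_t)\sim M_{x_t}$. It continues from $s'_t$, or starts a new episode at $s_0$ if $s'_t=g$. The regret $R_K$ is the cost of the first $K$ episodes minus $Kv_0$. It is infinite if one of them never ends. An algorithm is *consistent* if $\mathbb ER_K=o(K^\alpha)$ for every instance and every $\alpha>0$.

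The increment $c_t+V^\star(s'_t)-V^\star(s_t)$ has conditional mean $\Delta(x_t)$. Optional stopping and monotone convergence therefore give two facts.

- **(G1)** A strategy that reaches $g$ from $s$ almost surely has expected cost $V^\star(s)+\mathbb E\sum_t\Delta(x_t)$. Thus $\mathbb ER_K$ is the expected sum of gaps if episodes end almost surely.
- **(G2)** Between two stopping times, the conditional expected sum of gaps is at most the conditional expected cost plus $B_\star$.

**Perturbed and restricted values.** For $\eta\in(0,1)$, let $c_\eta(x)$ be the mean of $\max\{\text{cost},\eta\}$. For any model, let $V_M^{Z,\eta}$ be the least $[0,\infty]$-valued solution of
$$V(s)=\min_{a:(s,a)\in Z}\{c_\eta(s,a)+P_{s,a}V\}\ \text{ on }\mathcal S_Z,\qquad V=0\ \text{ elsewhere},$$
with $0\cdot\infty=0$. It is the limit of value iteration from zero, so it lies below every nonnegative supersolution. On an instance, following $\pi^\star$ gives
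$$V_M^{\mathcal X,\eta}\le V^\star+\eta T_\star.\tag{1}$$

**Flows and free pairs.** Let $\mathcal X_r$ consist of the pairs at states reachable from $s_0$. A *flow* is a vector $w\ge0$ supported in $\mathcal X_r$ such that, for some $\beta\ge0$,
$$\sum_aw(s,a)=\beta\,\mathbb 1\{s=s_0\}+\sum_xw(x)P_x(s)\qquad(s\in\mathcal S).$$
It satisfies $\langle w,\Delta\rangle=\langle w,c\rangle-\beta v_0$. It is a *circulation* if $\beta=0$, and it is *positive* if its support is $\mathcal X_r$.

The expected visit counts $\mu^\pi$ in one episode of a proper stationary policy form a flow. Policies that give every action positive probability are proper. The positive flows are exactly the vectors $\beta\mu^\pi$ with $\beta>0$ and $\pi$ of this kind, as one sees by taking $\pi(a|s)\propto w(s,a)$.

Let $Z^\star$ be the set of zero-gap pairs at states reachable from $s_0$ through zero-gap pairs. Call a pair *idle* if it lies in the support of a zero-cost circulation, and let $E^\star$ be the set of idle pairs. Uniform play on $E^\star$ splits $\mathcal S_{E^\star}$ into recurrent classes, the *idle classes*. Throughout, recurrent classes are subsets of $\mathcal S$. The *free pairs* are $F^\star=Z^\star\cup E^\star$.

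**Lemma 2.** Every flow with $\langle w,\Delta\rangle=0$ is supported in $F^\star$. One such flow, denoted $\mu^\circ$, has support exactly $F^\star$.

*Proof.* Let $w'$ be the restriction of $w$ to states outside $\mathcal S_{Z^\star}$. These states receive nothing from the source or from $Z^\star$. Summing their flow equations shows that $w'$ sends no mass elsewhere. So $w'$ is a circulation, and its cost is $\langle w',\Delta\rangle=0$.

Uniform play on zero-gap actions is proper, since it gives positive probability to the actions of $\pi^\star$. Its flow has support $Z^\star$. Adding a zero-cost circulation with support $E^\star$ gives $\mu^\circ$. ∎

**Definition 3.** Let $\mathrm{Alt}(M)$ be the set of instances $M'$ that agree with $M$ on $F^\star$ and have $V^\star_{M'}(s_0)<v_0$. With $\inf\emptyset=\infty$, set
$$I(w)=\inf_{M'\in\mathrm{Alt}(M)}\sum_{x\in\mathcal X_r}w(x)\,\mathrm{KL}(M_x,M'_x),$$
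$$\mathcal C(M)=\inf\{\langle w,\Delta\rangle:\ w\text{ is a positive flow and }I(w)\ge1\}.$$

## 3 Main Algorithm

The algorithm, SCOUT, takes a confidence level $\delta\in(0,1)$ and works in epochs. Each epoch begins with a little planned exploration, which we call scouting. A test then decides whether an optimistic learner may be confined to the pairs that appear optimal. Epoch $j\ge1$ uses
$$W=2^j,\qquad \eta=e^{-W},\qquad \iota=40\log\frac{2SAW}{\delta},\qquad m=\lceil\log(j+1)\rceil,$$
$$\delta_j=\frac{\delta}{2j^22^j},\qquad \ell_j=\log\frac1{\delta_j}+SA\log m,\qquad n_j=\Big\lceil\frac{S+\iota}{\eta^2}\Big\rceil.$$
We write $\eta_j,\iota_j,m_j$ when needed. Ties are broken in a fixed order.

**The optimistic procedure RUN$(Z)$.** A run uses only its own samples and replaces each observed cost by $\tilde c=\max\{\text{cost},\eta\}$. Let $(\tilde c_i,s'_i)_{i\le N_t(x)}$ be the samples of $x$ before step $t$ of the run. For a function $V\ge0$, let $\mathsf Q_t^xV$ be the infimum of all $v>0$ such that
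$$\sum_{i\le n}\log\big(1+\lambda(\tilde c_i+V(s'_i)-v)\big)\le\iota\quad\text{for all }n\le N_t(x),\ 0\le\lambda\le\frac1{2v}.\tag{2}$$
Define $\mathcal T_tV(s)=\min_{a:(s,a)\in Z}\mathsf Q_t^{(s,a)}V$ on $\mathcal S_Z$, and $\mathcal T_tV=0$ elsewhere. Let $V_t$ be the least nonnegative fixed point of $\mathcal T_t$. The run plays an action attaining the minimum in $\mathcal T_tV_t(s_t)$.

Each step adds $\tilde c$ to the epoch's *clock*, plus $1$ if it reaches $g$. The run continues across episodes. It stops when the clock reaches $W$ or the state at which it must act lies outside $\mathcal S_Z$.

To see that $V_t$ exists, note that (2) is preserved when $v$ increases, when $V$ decreases, and when the same positive constant is added to both. So $\mathcal T_t$ is monotone and
$$\mathcal T_t(V+u)\le\mathcal T_tV+u\quad\text{for constants }u\ge0,\tag{3}$$
which also makes it continuous. The constant function $t$ is a supersolution. Iteration from zero therefore converges to $V_t$, which lies below every nonnegative supersolution. Since $\mathcal T_t\le\mathcal T_{t+1}$, we have $V_t\le V_{t+1}$.

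**The certificate.** Call $Z$ *safe* if $V_M^{Z,\eta}\le V_M^{\mathcal X,\eta}$. Suppose we are given a candidate $Z$ and a set $E$ of pairs, each $x\in E$ having a list $\Sigma_x$ of successors. An outcome of $x\in E$ outside $\{0\}\times\Sigma_x$ is a *surprise*.

Let $\mathrm{Bad}_j$ consist of the models $M'\in\mathcal M$ for which some $\eta'\in(0,\eta_j]$ satisfies both conditions below:

- under $M'$, each pair in $E$ produces a surprise with probability at most $(\eta')^2$;
- $V_{M'}^{Z,\eta'}(s)>V_{M'}^{\mathcal X,\eta'}(s)$ for some $s$.

Fix a sequence $f_1=0,f_2,\dots$ that is dense in $C(\mathcal O)$ and has $\|f_i\|_\infty\le i$. Define
$$D_m(p,q)=\max_{i\le m}\{pf_i-\log qe^{f_i}\},\qquad I_j(w,\widehat M)=\inf_{M'\in\mathrm{Bad}_j}\sum_xw(x)D_{m_j}(\widehat M_x,M'_x).$$
Each $D_m$ is weakly continuous with values in $[0,2m]$. By the Donsker–Varadhan formula, $D_m\uparrow\mathrm{KL}$. For fixed $Z$, $E$ and lists, $I_j$ is nondecreasing in $j$ and $w$, and superadditive in $w$.

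**Algorithm 1 (SCOUT), epoch $j$.**

1. **Estimate.** Let $\widehat M$ be the empirical model of all earlier scouting samples, with outcome $(0,g)$ at unsampled pairs. If it has no proper policy, use in steps 1–2 the model whose outcomes are all $(0,g)$. Hats denote quantities computed in $\widehat M$. Let $Z$ consist of the pairs with $\widehat\Delta\le1/m$ at states reachable in $\widehat M$ through such pairs. Let $E$ be the idle pairs of $\widehat M$, with $\Sigma_x=\operatorname{supp}\widehat P_x$.

2. **Plan.** Let $\Pi_m$ be the stationary policies whose probabilities are positive fractions with denominator at most $Am$. Choose $\pi^0\in\Pi_m$ to minimize $\max_s(\widehat V^\pi-\widehat V^\star)(s)$. Choose $\pi_j\in\Pi_m$ and $\beta_j\in\{p/q:1\le p,q\le m\}$ to minimize $\langle\beta\widehat\mu^\pi,\widehat\Delta\rangle$ subject to
$$I_j(\beta\widehat\mu^\pi,\widehat M)\ge(1+1/m)\log2.$$
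If this is infeasible, take $\beta_j=1$ and $\pi_j$ uniform.

3. **Scout.** Finish any episode in progress with $\pi^0$. Then play $\lfloor\beta_j\rfloor$ or $\lceil\beta_j\rceil$ episodes of $\pi_j$, with mean number $\beta_j$. These are the *scheduled* steps.

   Before each scheduled step, check whether the current state $s$ is in an idle class of $\widehat M$ that has an $E$-pair with fewer than $n_{2j}$ scouting samples. If so, make a *detour*: play uniformly on $E$ until every $E$-pair of the class has that many samples and the state is again $s$. Detour outcomes count as scouting samples.

   Cut scouting short at the first surprise or after $j^2$ scheduled steps.

4. **Test.** Update the empirical model $\widehat M$ and the scouting counts $N$. Accept $Z$ if this epoch had no surprise, $N(x)\ge n_j$ on $E$, and $I_j(N,\widehat M)\ge\ell_j$.

5. **Exploit.** Set the clock to zero. If $Z$ was accepted, call RUN$(Z)$. If the clock is still below $W$, call RUN$(\mathcal X)$.

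A detour ends almost surely, because its class is strongly connected through transitions that have already been observed. It costs nothing before a surprise, so scouting costs at most $j^2+1$. The runs of an epoch together have perturbed cost at most $W+1$, complete at most $W$ episodes, and take at most $\lceil W/\eta\rceil\le e^{2W}$ steps.

**Remark (Computational complexity).** Unlike the algorithm of Tarbouriech et al. (2021), SCOUT is not claimed to run in polynomial time. We give no efficient way to evaluate $I_j$, and the algorithm may spend exponentially many steps in free loops. The second feature is unavoidable for any algorithm satisfying Theorem 4(a) (App. A).

## 4 Main Results

Let
$$L=\log\frac{bSAK}{\delta},\qquad \Gamma=\sum_{x\in\mathcal X}\frac{b^2}{\max\{\Delta(x),\Delta_{\min}\}}+bS^2A.$$

**Theorem 4.** On every instance $M$ and for every $\delta\in(0,1)$, SCOUT satisfies the following. The constants in (a) and (b) are absolute.

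**(a)** With probability at least $1-\delta$, for all $K\ge1$,
$$R_K=O\Big(\sqrt{b\,v_0\,SAK}\,L+bS^2AL^3+\log T_\star\Big).$$

**(b)** For all $K\ge1$, $\ \mathbb ER_K=O(\Gamma L^3+\log T_\star)$.

**(c)** $\mathcal C(M)$ is finite, and $\displaystyle\lim_{K\to\infty}\frac{\mathbb ER_K}{\log K}=\mathcal C(M)$.

**Theorem 5.** Every consistent algorithm satisfies $\liminf_K\mathbb ER_K/\log K\ge\mathcal C(M)$ on every instance $M$.

Theorems 3 and 9 of Tarbouriech et al. (2021) require improper policies to have infinite cost, and their logarithms contain the total number of steps. Part (a) has neither restriction. Since $bv_0\le B_\star^2+2B_\star$, it recovers their leading term. Its additive term improves on their parameter-free $B_\star^3S^3A$, and has one more logarithmic factor than their bound for known $B_\star$.

Parts (b) and (c) replace $\sqrt K$ by a logarithmic rate, and Theorem 5 shows that the constant in (c) cannot be improved. They concern expectations because the realized cost of $\pi^\star$ itself typically fluctuates on the scale $\sqrt K$.

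***Proof idea.*** In a run, the Bellman error of a pair is at most the cheapest expected cost of returning to its state or finishing. Pairs that can be visited very often therefore have very small error. This removes the logarithm of the number of steps and permits the perturbation $\eta=e^{-W}$. One drift inequality then yields (a) and (b) (Apps. B and C).

For (c), scouting buys $\log2$ units of information per epoch at the best price. Detours certify, for free, that idle classes leak with probability at most $\eta^2$. Waiting for such a leak has perturbed cost at least $1/\eta$. By compactness, the test then only needs enough information to reject the true alternatives (App. D). Theorem 5 is proved in App. E.

## 5 Conclusion

The existence of a proper policy suffices for one SSP learner to be instance-optimal, minimax, parameter-free and horizon-free. We do not quantify the $o(\log K)$ term in Theorem 4(c), and we have not optimized the additive term in Theorem 4(a). An efficient version of the certificate would also be of interest.

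# Appendix

## A Two Effects of a Free Loop

Let $M_{\epsilon,p}$ have one state and two actions. The first action costs $1$ and reaches $g$. The second costs $\epsilon$, reaches $g$ with probability $p$, and otherwise stays in place.

**Perturbation changes the constant.** All gaps of $M_{0,0}$ vanish, so $\mathcal C(M_{0,0})=0$. For $0<\epsilon<1$, the second action of $M_{\epsilon,0}$ has gap $\epsilon$. Each $M_{\epsilon,p}$ with $p>\epsilon$ is an alternative, at divergence $-\log(1-p)$. Hence
$$\mathcal C(M_{\epsilon,0})\ge\frac{\epsilon}{-\log(1-\epsilon)}\longrightarrow1\qquad(\epsilon\to0).$$

**Exponential time is necessary.** This argument is in the spirit of Chen et al. (2023). Suppose an algorithm satisfies Theorem 4(a) with $\delta=1/8$. Suppose also that it completes $K$ episodes of $M_{0,0}$ within $n$ steps with probability at least $1/2$. Under $M_{0,p}$ with $p=1/(2n)$, the same trajectories have probability at least $(1-p)^n/2\ge1/4$. There they have regret $K$, while $B_\star=0$ and $T_\star=2n$. Thus $K=O(\log^3(2K)+\log n)$, and so $n\ge e^{\Omega(K)}$ for large $K$.

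## B Analysis of a Run

Call epoch $j$ *late* if $2^j\ge2\log T_\star$. In a late epoch, $\eta T_\star\le e^{-W/2}\le1/W$.

**Lemma 6.** Consider RUN$(Z)$ in a late epoch with $Z$ safe, conditionally on the past. Let $\widetilde C$ be its perturbed cost so far and $k$ the number of episodes it has completed.

1. With probability at least $1-\delta_j/2$, at all times,
$$\widetilde C-kv_0\le O\big(\iota\sqrt{bv_0SAk}+bS^2A\iota^2\big).$$
2. Its expected sum of gaps is $O(\Gamma\iota^2)$.

### B.1 High-probability event and optimism

For $s\in\mathcal S_Z$, let $G_s=V_M^{Z\setminus(\{s\}\times\mathcal A),\eta}$. Safety and (1) give
$$G_s\le V_M^{Z,\eta}\le V^\star+1/W.$$
For $x=(s,a)\in Z$, define the *return cost* $r(x)=c_\eta(x)+P_xG_s\in(0,b]$. For an outcome of $x$, put
$$\xi=V^\star(s')-V^\star(s),\qquad d^\star=\tilde c+\xi.$$

At each pair of $Z$, apply Lemma 11 to $-d^\star$, to $(d^\star)^2$, and to $\pm\mathbb 1\{s'=z\}$ for every $z$. Apply Lemma 12 to $\tilde c+\Phi(s')$ for $\Phi=V_M^{Z,\eta}$ and for every $\Phi=G_z$. Let $\mathcal G_t$ be the event that these inequalities hold for all sample sizes reached before step $t$. These events are predictable and decreasing.

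With $\Theta=2SAW/\delta\ge4$, the exceptional events here and in B.3 and B.5 have total probability at most $\Theta^6e^{-\iota/2}=\Theta^{-14}\le\delta_j/2$.

On $\mathcal G_t$, we have $\mathsf Q_t^x\Phi\le c_\eta(x)+P_x\Phi$ for these functions $\Phi$. So $V_M^{Z,\eta}$ is a supersolution for $\mathcal T_t$, and
$$U_t:=V^\star+1/W-V_t\in[0,b].$$

The function $\min\{V_t,G_s+V_t(s)\}$ is also a supersolution. At $s$ this follows from monotonicity, and elsewhere from (3) and the equation for $G_s$. Therefore $V_t\le G_s+V_t(s)$, which bounds the Bellman error:
$$e_t:=c_\eta(x_t)+P_{x_t}V_t-V_t(s_t)\le r(x_t).\tag{4}$$

### B.2 Bounding the Bellman error

Fix $0<\lambda\le1/(500b)$, and define
$$\lambda_x=\lambda+\frac{\Delta(x)}{200b^2}\le\frac1{48b},\qquad H_x=\Big(\frac2{\lambda_x}+25bS\Big)\iota,\qquad h_t=\min\Big\{r(x_t),\frac{H_{x_t}}{N_t(x_t)}\Big\}.$$
Work on $\mathcal G_t$, with $x=x_t$, $s=s_t$ and $n=N_t(x)\ge1$. Let $\mathbb E_x$ and $\widehat{\mathbb E}_x$ denote the true and empirical means over outcomes of $x$. Set
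$$u=U_t(s')-U_t(s),\qquad d=d^\star-u,\qquad q=\mathbb E_x[\tilde c^2+\xi^2],\qquad\omega=\mathbb E_xu^2.$$
Then $d=\tilde c+V_t(s')-V_t(s)$ and $e_t=\mathbb E_xd$. Also $\mathbb E_x(d^\star)^2\le2q$ and $q\le b^2$.

Let $v\downarrow V_t(s)=\mathsf Q_t^xV_t$ in (2). Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\widehat{\mathbb E}_xd\le\lambda_x\widehat{\mathbb E}_xd^2+\frac{\iota}{\lambda_xn}.$$
The event $\mathcal G_t$ gives
$$(\mathbb E_x-\widehat{\mathbb E}_x)d^\star\le2\lambda_xq+\frac\iota{\lambda_xn},\qquad\widehat{\mathbb E}_x(d^\star)^2\le4q+\frac{b^2\iota}n.$$
It also gives $|\widehat P_x(z)-P_x(z)|\le\theta P_x(z)+\iota/(\theta n)$ for all $\theta\in(0,1]$. Take first $\theta=1$ and then $\theta=|u(z)|/(12b)$. Summing over the at most $2S$ successors yields
$$\widehat{\mathbb E}_xu^2\le2\omega+\frac{2b^2S\iota}n,\qquad|(\widehat{\mathbb E}_x-\mathbb E_x)u|\le\frac\omega{12b}+\frac{24bS\iota}n.$$
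Thus $\widehat{\mathbb E}_xd^2\le8q+4\omega+6b^2S\iota/n$. Combining these bounds with (4), we obtain
$$e_t^+\le10\lambda_xq+\frac{\omega}{6b}+h_t.\tag{5}$$
For $n=0$ we have $h_t=r(x_t)$, and (5) follows from (4) alone.

### B.3 Summing the errors

The increment $\tilde c_t+G_s(s'_t)-G_s(s_t)$ has nonnegative conditional mean, equal to $r(x_t)$ when $s_t=s$. These increments sum to at most $W+1+b$. The number $N(x)$ of visits to $x$ in the run therefore satisfies
$$\mathbb E[N(x)r(x)]\le W+1+b\le bW^2.$$
For $0<r\le H$, we have $\min\{r,H/n\}\le3H/(n+1+H/r)$. Hence
$$\sum_th_t\le3\sum_{x\in Z}H_x\log\Big(1+\frac{N(x)r(x)}{H_x}\Big).$$
Since $H_x\ge b$, it follows that
$$\sum_th_t\le3\iota\sum_xH_x.\tag{6}$$
This holds in expectation by Jensen's inequality. It also holds with probability at least $1-SAe^{-\iota/2}$, for all $\lambda$ at once, by Markov's inequality.

### B.4 The drift inequality

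Let $\widetilde\Delta=\mathbb E_xd^\star\ge\Delta(x)$ and $Y=3bV^\star-(V^\star)^2\in[0,2b^2]$. Expanding the square gives
$$Y(s)-P_xY=\mathbb E_x\xi^2+(3b-2V^\star(s))(c_\eta(x)-\widetilde\Delta)\ge q-3b\widetilde\Delta.\tag{7}$$
Define
$$\Psi_t=U_t+U_t^2/b-40\lambda Y,\qquad\psi_t=\Psi_t(s'_t)-\Psi_t(s_t).$$
Since $\mathbb E_xu=\widetilde\Delta-e_t$, the drift of $U_t+U_t^2/b$ is
$$(1+2U_t(s)/b)(\widetilde\Delta-e_t)+\omega/b\ge\widetilde\Delta-3e_t^++\omega/b.$$
Now use (5), (7), $30\lambda_xq\le30\lambda q+0.15\Delta(x)$ and $120\lambda b\le0.24$. On $\mathcal G_t$ this gives
$$\mathbb E_x\psi_t\ge\frac{\widetilde\Delta}2+10\lambda q+\frac\omega{2b}-3h_t.\tag{8}$$

On $\mathcal G_\tau$ we also have
$$\sum_{t\le\tau}\psi_t\le6bS+120\lambda bv_0k.\tag{9}$$
Indeed, $\Psi_t$ is nonincreasing in $t$ and falls by at most $2b$ at each state, which contributes $2bS$. Each restart contributes $\Psi_t(g)-\Psi_{t+1}(s_0)\le2/W+120\lambda bv_0$, and there are at most $k\le W$ restarts. The two endpoints contribute at most $3b$. The same argument bounds the corresponding sum for $\Psi_t^+$ by $6bS$.

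### B.5 Proof of Lemma 6

*Part 1.* Let $X_t=(d_t^\star-2\psi_t)\mathbb 1_{\mathcal G_t}$. On $\mathcal G_t$ we have $|\psi_t|\le3|u|+|\xi|/4$. Hence $|X_t|\le9b$ and $\mathbb E_xX_t^2\le7q+72\omega$. By (8),
$$\mathbb E_xX_t+\lambda\mathbb E_xX_t^2\le6h_t.$$
Apply Lemma 10 with $z=\iota$ to each $\lambda=2^{-i}/(500b)$, $0\le i\le W$. Since $\sum_td_t^\star\ge\widetilde C-kv_0-b$, (6) and (9) give
$$\widetilde C-kv_0\le O\big(\lambda bv_0k+SA\iota^2/\lambda+bS^2A\iota^2\big).$$
Choose the largest grid point not exceeding $\iota\sqrt{SA/(bv_0k)}$. It exists because this quantity is at least $1/(b\sqrt W)$. This proves part 1.

*Part 2.* Take $\lambda=\Delta_{\min}/(500b^2)$. Then $\sum_xH_x=O(\Gamma\iota)$, and $\Psi_t\ge-\Delta_{\min}/4$ on $\mathcal G_t$. Jensen's inequality and (8) give
$$\mathbb E_x\Psi_t^+(s')\ge\big(\Psi_t(s)+\Delta(x)/2\big)^+-3h_t\ge\Psi_t^+(s)+\Delta(x)/4-3h_t.$$
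The last step uses that $\Delta(x)$ is either zero or at least $\Delta_{\min}$. Summing, we get
$$\mathbb E\sum_t\mathbb 1_{\mathcal G_t}\Delta(x_t)\le24bS+12\,\mathbb E\sum_th_t=O(\Gamma\iota^2).$$
By (G2), the steps after $\mathcal G_t$ first fails contribute at most $\delta_j(W+1+b)=O(b)$. ∎

## C Proof of Theorem 4(a) and (b)

**Lemma 7.** Epoch $j$ accepts an unsafe set with probability at most $3\delta_j/2$.

*Proof.* Suppose $M_x(\{0\}\times\Sigma)<1-\eta^2$. The first $n_j$ scouting outcomes of $x$ all lie in $\{0\}\times\Sigma$ with probability at most $e^{-S-\iota}$. A union bound over $x$ and $\Sigma\subseteq\mathcal S$ gives at most $\delta_j/2$. Outside this event, accepting an unsafe set implies $M\in\mathrm{Bad}_j$, and hence
$$\sum_xN(x)D_m(\widehat M_x,M_x)\ge\ell_j.$$
For an assignment of test functions $f_{i(x)}$ with $i(x)\le m$, consider the product of $e^{f_{i(x_t)}(c_t,s'_t)}/M_{x_t}e^{f_{i(x_t)}}$ over scouting steps. It is a nonnegative martingale of mean one. The left side above is the largest logarithm of these $m^{SA}$ products. Ville's inequality bounds the probability by $m^{SA}e^{-\ell_j}=\delta_j$. ∎

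**The number of epochs.** Let $j_0$ be the first late epoch. The epochs up to $j_0$ cost $O(2^{j_0})=O(1+\log T_\star)$ in total.

Call a late epoch *good* if it accepts no unsafe set and Lemma 6(1) holds for its runs. Since $\mathcal X$ is always safe, this fails with probability at most $3\delta_j$, and $\sum_j3\delta_j<\delta$.

Let $\widetilde C_j$ and $k_j$ be the totals over the runs of epoch $j$. If a good epoch ends with $k_j\le K$, then $2^j\le k_j+\widetilde C_j$ implies
$$2^j\le c_0\big((1+v_0)K+bS^2A\iota_j^2\big)\tag{10}$$
for an absolute constant $c_0\ge2$. Let $j_K$ be the largest integer satisfying (10). Then $j_K=O(L)$, and $j_K=\log_2K+O(1)$ for fixed $M$ and $\delta$.

Let $J$ be the epoch in which episode $K$ ends, and put $\bar J=\max\{j_0,j_K+1\}$. For $j\ge\bar J$, the event $J>j$ forces epoch $j$ not to be good. In particular, $J$ is almost surely finite.

**Part (a).** Suppose all late epochs are good, so that $J\le\bar J$ for every $K$. Scouting in the epochs $j_0<j\le j_K+1$ costs $O(L^3)$.

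The runs of such an epoch, up to the end of episode $K$, contribute at most $\widetilde C_j-k_jv_0$. If this is positive, then $k_jv_0\le2^j+1$. As $k_j\le2^j$, we then have $k_jv_0\le2^{j+1}\min\{1,v_0\}$. Lemma 6(1) and a geometric sum bound the total contribution by
$$O\Big(L\sqrt{bSA\,2^{j_K}\min\{1,v_0\}}+bS^2AL^3\Big).$$
By (10), $2^{j_K}\min\{1,v_0\}=O(v_0K+bS^2AL^2)$. This proves (a).

**Part (b).** Let $\Lambda_j$ be the sum of gaps in epoch $j$. By (G1) and (G2),
$$\mathbb ER_K\le\sum_{j\le\bar J}\mathbb E\Lambda_j+\sum_{j>\bar J}3\delta_{j-1}(j^2+2^j+2+b)\le\sum_{j\le\bar J}\mathbb E\Lambda_j+O(b).\tag{11}$$
The epochs up to $j_0$ contribute $O(b+\log T_\star)$ by (G2). For later epochs, (G2) and Lemmas 6(2) and 7 give
$$\mathbb E\Lambda_j\le j^2+1+b+O(\Gamma\iota_j^2)+2\delta_j(2^j+1+b).$$
Summing over $j\le j_K+1$ proves (b). ∎

## D Proof of Theorem 4(c)

From here on, constants may depend on $M$ and $\delta$. Write $\mathrm{Bad}_j^\star$ and $I_j^\star$ for the objects of Sect. 3 built from $Z^\star$, $E^\star$ and the true transition supports.

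### D.1 The information needed by the test

**Lemma 8.** Every positive flow $w$ satisfies
$$I(w)>0\qquad\text{and}\qquad\lim_{j\to\infty}I_j^\star(w+j\mu^\circ,M)\ge I(w).$$
In particular, $\mathcal C(M)<\infty$.

*Proof.* **Step 1: limits of bad models.** Suppose that, along a subsequence, $M^n\in\mathrm{Bad}_n^\star$ converges to a model $M'$ that agrees with $M$ on $F^\star$. Let $\eta'_n\to0$ be the corresponding perturbations, and put
$$v^n=V_{M^n}^{\mathcal X,\eta'_n},\qquad\bar v^n=V_{M^n}^{Z^\star,\eta'_n}.$$
Passing to a further subsequence, assume that $v^n\to v\in[0,\infty]^{\mathcal S}$ and that one deterministic policy $\pi$ is greedy for every $v^n$. Set $v(g)=0$.

Some state $s\in\mathcal S_{Z^\star}$ has both $v^n(s)<\bar v^n(s)$ and $(s,\pi(s))\notin Z^\star$. Otherwise $\min\{v^n,\bar v^n\}$ would be a supersolution of the restricted equation. That would give $\bar v^n\le v^n$, contrary to $M^n\in\mathrm{Bad}_n^\star$. We may take $s$ independent of $n$. Then $\Delta(s,\pi(s))>0$, and three properties hold.

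- **(P1)** $v(s)\le V^\star(s)$. Indeed, on $\mathcal S_{Z^\star}$ the costs and transition matrix of $\pi^\star$ in $M^n$ converge to those in $M$, and the limiting matrix has spectral radius below one. Evaluating $\pi^\star$ gives $\limsup_n\bar v^n(s)\le V^\star(s)$.
- **(P2)** $v\ge c'_\pi+P'_\pi v$, where primes refer to $M'$. This is Fatou's lemma.
- **(P3)** $v=\infty$ on every reachable zero-cost recurrent class $\mathcal R$ of $\pi$ in $M$. Indeed, the pairs of such a class are idle. The bound on surprises gives $\min_{\mathcal R}v^n\ge\eta'_n+(1-(\eta'_n)^2)\min_{\mathcal R}v^n$, so $\min_{\mathcal R}v^n\ge1/\eta'_n$.

These properties imply the following.

> **(∗)** The inequality $v\ge c_\pi+P_\pi v$ fails at some state that $\pi$ can reach from $s$ in $M$.

Otherwise $v$ is finite on all these states, and $\pi$ has expected cost at most $v(s)\le V^\star(s)$ from $s$. A recurrent class among these states would have zero cost, which (P3) excludes. So $\pi$ reaches $g$ almost surely, and (G1) contradicts $\Delta(s,\pi(s))>0$.

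**Step 2: positivity.** Every $M''\in\mathrm{Alt}(M)$ lies in every $\mathrm{Bad}_n^\star$. It produces no surprises, and by (G1) and (1), for small $\eta'$,
$$V_{M''}^{Z^\star,\eta'}(s_0)=V_M^{Z^\star,\eta'}(s_0)\ge v_0>V_{M''}^{\mathcal X,\eta'}(s_0).$$
If $I(w)=0$, Pinsker's inequality and compactness give alternatives converging to a model that equals $M$ on $\mathcal X_r$. Then (P2) contradicts (∗).

**Step 3: constructing an alternative.** The limit in the lemma exists by monotonicity. Call it $\gamma$, and assume it is finite. Take near-minimizers $M^j\in\mathrm{Bad}_j^\star$ and a limit point $M'$. Continuity of $D_k$ gives
$$\sum_x(w+k\mu^\circ)(x)\,D_k(M_x,M'_x)\le\gamma\qquad\text{for every }k.$$
Letting $k\to\infty$ shows that $M'=M$ on $F^\star$ and that $\sum_xw(x)\mathrm{KL}(M_x,M'_x)\le\gamma$. In particular, $M_x\ll M'_x$ on $\mathcal X_r$. Let $\pi,v,s$ be given by Step 1.

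We claim that $v(s)>0$. By (P2), wherever $v=0$, the policy $\pi$ pays nothing and stays in $\{v=0\}$ under $M'$. By absolute continuity, the same holds under $M$ at reachable states. So $v(s)=0$ would contradict (∗).

For $\rho\in(0,1)$, define $M^\rho$ from $M'$ as follows. At every pair outside $F^\star$, replace the cost by $0$ with probability $\rho$ and, independently, replace the next state by $g$ with probability $\rho$. Then $M^\rho\in\mathcal M$.

A recurrent class of any policy in $M^\rho$ uses only free pairs. It is therefore a reachable recurrent class in $M$ with zero gaps, and hence zero cost. In particular, $\pi^\star$ is proper in $M^\rho$.

By (P2), the policy $\pi$ started at $s$ stays in $\{v<\infty\}$ under $M^\rho$. By (P3), it then reaches $g$ almost surely. Its first pair is not free, so its expected cost is at most $(1-\rho)v(s)<V^\star(s)$. Thus $V^\star_{M^\rho}(s)<V^\star(s)$ by (G1).

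Following $\pi^\star$ shows that $V^\star_{M^\rho}\le V^\star$ on $\mathcal S_{Z^\star}$. The Bellman equation then carries the strict inequality backwards along a path of $Z^\star$-pairs from $s_0$ to $s$. Hence $M^\rho\in\mathrm{Alt}(M)$. Since $M^\rho_x\ge(1-\rho)^2M'_x$ as measures,
$$I(w)\le\gamma-2\|w\|_1\log(1-\rho).$$
Let $\rho\to0$. ∎

### D.2 The regret of one epoch

**Lemma 9.** $\limsup_j\mathbb E\Lambda_j\le\mathcal C(M)\log2$.

*Proof.* Say that events indexed by $j$ hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(j^{-p})$ for every $p$. Write $\mathrm{pl}(j)$ for a quantity bounded by a constant times a power of $\log(j+2)$. Put $w_i=\beta_i\mu^{\pi_i}$.

**Step 1: visit counts.** A policy in $\Pi_{m_i}$ plays every action with probability at least $1/(Am_i)$. So it reaches $g$ within $S$ steps from any state with probability at least $1/\mathrm{pl}(i)$. It also visits any given reachable pair during an episode with probability at least $1/\mathrm{pl}(i)$. Hence
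$$1/\mathrm{pl}(i)\le w_i(x)\le\mathrm{pl}(i)\qquad(x\in\mathcal X_r).$$

A completed detour returns to its starting state. We may therefore sample the scheduled episodes of each epoch in full, independently of the detour outcomes, and let the algorithm follow them until scouting is cut. The full episodes of $\pi_i$ have conditional mean visit counts $w_i$. Each conditional moment of the total scheduled length is $\mathrm{pl}(i)$.

By Markov's inequality, w.o.p. all scheduled lengths in epochs $i\in[\sqrt j,j]$ are below $\sqrt j$. None of these epochs then meets its step limit. By Burkholder's inequality, the centered counts summed over any interval of epochs up to $j$ have $p$-th moment at most $j^{p/2}\mathrm{pl}(j)$. So w.o.p. all these sums are at most $j^{2/3}$ in absolute value.

A surprise reveals a new successor of a pair or its first positive cost. At most $SA(S+2)$ epochs are therefore ever cut by a surprise. Consequently, w.o.p., for every integer $i_1\in[\sqrt j,j]$ and every $x\in\mathcal X_r$,
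$$\#\{\text{scheduled steps played at }x\text{ in epochs }i_1,\dots,j\}\ge\sum_{i=i_1}^jw_i(x)-O(j^{2/3}).\tag{12}$$

**Step 2: estimates.** By (12), w.o.p. every reachable pair has at least $j^{3/4}$ scouting samples before epoch $j$. Apply Hoeffding's inequality with a union bound over all sample sizes $n\ge j^{3/4}$. W.o.p., the empirical means of the cost, the successor indicators and $f_1,\dots,f_{m_j}$ are accurate to $j^{-1/4}$ on $\mathcal X_r$, both before and after scouting in epoch $j$. Let $\mathcal E_j$ be the event that this accuracy holds before scouting.

On $\mathcal E_j$, for large $j$, the true and empirical models have the same transition supports and the same zero-cost pairs on $\mathcal X_r$. So $\widehat M$ has a proper policy, and $E=E^\star$ with the true supports.

Restrict the transition matrices to the reachable states, and use
$$(\mathrm{Id}-\widehat P_\pi)^{-1}-(\mathrm{Id}-P_\pi)^{-1}=(\mathrm{Id}-\widehat P_\pi)^{-1}(\widehat P_\pi-P_\pi)(\mathrm{Id}-P_\pi)^{-1}.$$
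Both inverses have norm $\mathrm{pl}(j)$ for proper deterministic policies and for policies in $\Pi_{m_j}$. Their values and flows are thus estimated within $\mathrm{pl}(j)j^{-1/4}$, and so are the gaps. It follows that $Z=Z^\star$ for large $j$.

**Step 3: the plan.** For $w,w'$ supported in $\mathcal X_r$, the definition of $I_j^\star$ gives
$$|I_j^\star(w,M)-I_j^\star(w',\widehat M)|\le2m_j\|w-w'\|_1+\|w\|_1\max_{x\in\mathcal X_r,\ i\le m_j}|(M_x-\widehat M_x)f_i|.\tag{13}$$
If $\mathrm{Bad}_j^\star$ is empty, both values are infinite and the lower bounds below are trivial.

Fix $\epsilon>0$. Choose a positive flow $w$ with $I(w)>\log2$ and $\langle w,\Delta\rangle<\mathcal C(M)\log2+\epsilon$. By Lemma 8, $I_k^\star(w+k\mu^\circ,M)>\log2$ for some $k$. Adding $k\mu^\circ$ does not change $\langle w,\Delta\rangle$.

Write $w+k\mu^\circ=\beta\mu^\pi$, and perturb $\beta$ and $\pi$ to rational values while keeping both strict inequalities. For large $j$ this plan is a candidate in step 2 of the algorithm. It is feasible on $\mathcal E_j$, by (13) and $I_j^\star\ge I_k^\star$. The chosen plan therefore satisfies, on $\mathcal E_j$ and for large $j$,
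$$\langle w_j,\Delta\rangle\le\mathcal C(M)\log2+2\epsilon,\qquad I_j^\star(w_j,M)\ge\Big(1+\frac1{2m_j}\Big)\log2.\tag{14}$$

**Step 4: acceptance.** W.o.p., $\mathcal E_i$ holds for all $i\in[\sqrt j,j]$, and then these epochs have no surprises. By (12), a scheduled step is played in each idle class during some epoch $i\in[j/2,j]$. The detour rule then ensures that $N(x)\ge n_{2i}\ge n_j$ for all $x\in E^\star$.

Monotonicity and superadditivity of $I_j^\star$, together with (12)–(14), give
$$I_j^\star(N,\widehat M)\ge(j-\sqrt j)\Big(1+\frac1{2m_j}\Big)\log2-\mathrm{pl}(j)\,j^{3/4}.$$
For large $j$ this exceeds $\ell_j=j\log2+O(\log j)$. So w.o.p. scouting ends at the goal and $Z^\star$ is accepted.

**Step 5: gaps.** On the event just described, RUN$(Z^\star)$ starts at $s_0$ and never has to act outside $\mathcal S_{Z^\star}$. It exhausts the clock and plays only zero-gap pairs. The complementary event is determined before the runs start. By Lemmas 6(2) and 7 and (G2), the runs contribute at most
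$$O(j^2)\cdot O(j^{-3})+2\delta_j(2^j+1+b)=o(1).$$

Scouting outside $\mathcal E_j$ contributes at most $(j^2+1+b)\,\mathbb P(\mathcal E_j^c)=o(1)$. On $\mathcal E_j$, detours have zero gap. Finishing an episode with $\pi^0$ contributes $o(1)$, by (G1) and Step 2, because $\Pi_{m_j}$ approximates $\pi^\star$ and values are continuous at proper policies. The episodes of $\pi_j$ contribute at most $\langle w_j,\Delta\rangle$. Apply (14) and let $\epsilon\to0$. ∎

### D.3 Putting everything together

Since $\bar J=\log_2K+O(1)$, (11) and Lemma 9 give $\limsup_K\mathbb ER_K/\log K\le\mathcal C(M)$. By part (b), SCOUT is consistent. Theorem 5 gives the matching lower limit. ∎

## E Proof of Theorem 5

Fix a consistent algorithm and an instance $M$. Let $\nu_K(x)\in[0,\infty]$ be the expected number of visits to $x$ in the first $K$ episodes.

**From counts to flows.** The flows form a finitely generated cone. By Lemma 2, every generator with $\langle w,\Delta\rangle=0$ vanishes outside $F^\star$. So there is a constant $\kappa$ such that every flow satisfies
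$$\sum_{x\notin F^\star}w(x)\le\kappa\langle w,\Delta\rangle.$$
Play $K$ episodes, following the algorithm for the first $n$ steps and $\pi^\star$ afterwards. The expected counts form a flow $w_{K,n}$ with $\langle w_{K,n},\Delta\rangle\le\mathbb ER_K$ and $\liminf_nw_{K,n}\ge\nu_K$. Hence $\nu_K\le\kappa\,\mathbb ER_K$ outside $F^\star$. For large $n$, the flow $w_K:=w_{K,n}$ satisfies $w_K\ge\nu_K-1$ there.

**Change of measure.** On any instance, $R_K$ is the sum of the gaps plus a martingale. By (7) with $\eta=0$, the second moment of this martingale is at most $2KY(s_0)+6b\,\mathbb ER_K=O(K)$.

Fix $M'\in\mathrm{Alt}(M)$ with finite divergences on $\mathcal X_r$. Let $\mathcal B$ be the event that the $K$ episodes cost more than $K(v_0+V^\star_{M'}(s_0))/2$. Chebyshev's inequality, Markov's inequality and consistency give
$$\mathbb P_M(\mathcal B)\to1,\qquad\mathbb P_{M'}(\mathcal B)\le K^{-1+o(1)}.$$
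Apply the chain rule and data processing, as in Garivier et al. (2019), to the history stopped after $K$ episodes or $n$ steps. Letting $n\to\infty$ gives
$$\sum_{x\in\mathcal X_r\setminus F^\star}\nu_K(x)\,\mathrm{KL}(M_x,M'_x)\ge\mathbb P_M(\mathcal B)\log\frac1{\mathbb P_{M'}(\mathcal B)}-\log2\ge(1-o(1))\log K.$$

**Passing to the limit.** Suppose $\gamma=\liminf_K\mathbb ER_K/\log K$ is finite. Along a subsequence attaining it, $\nu_K/\log K$ converges on $\mathcal X_r\setminus F^\star$ to a finite vector $\nu$. This vector satisfies $\sum_x\nu(x)\mathrm{KL}(M_x,M'_x)\ge1$ for every $M'$ as above.

Fix $\epsilon>0$, and let $\mu^{\rm u}$ be the flow of the uniform policy. For large $K$ in the subsequence, the positive flow $w=w_K/\log K+\epsilon\mu^{\rm u}$ dominates $\nu$ on $\mathcal X_r\setminus F^\star$. Alternatives with an infinite divergence on $\mathcal X_r$ satisfy the information constraint automatically, so $I(w)\ge1$. Therefore
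$$\mathcal C(M)\le\gamma+\epsilon\langle\mu^{\rm u},\Delta\rangle.$$
Let $\epsilon\to0$. ∎

## F Technical Lemmas

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

**Lemma 10.** Let $X_t\le1/\lambda$ be adapted, and let $\mathbb E_t$ condition on the past. With probability at least $1-e^{-z}$, for all $n$,
$$\sum_{t\le n}X_t\le\sum_{t\le n}\big(\mathbb E_tX_t+\lambda\mathbb E_tX_t^2\big)+\frac z\lambda.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_t(\lambda X_t-\lambda\mathbb E_tX_t-\lambda^2\mathbb E_tX_t^2)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 11.** Let $X_i$ be i.i.d. with $|X_i|\le R$. With probability at least $1-(3W+1)e^{-\iota/2}$, for all $n\le e^{2W}$ and $0<\lambda\le1/R$,
$$\frac1n\sum_{i\le n}X_i\le\mathbb EX_1+\lambda\mathbb EX_1^2+\frac\iota{\lambda n}.$$

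*Proof.* Apply Lemma 10 with $z=\iota/2$ at the points $2^{-i}/R$, $0\le i\le3W$, and round $\lambda$ down to this grid. Below the grid, the last term exceeds $2R$ and the claim is trivial. ∎

**Lemma 12.** Let $y_i\ge0$ be i.i.d. with mean $\mu>0$. With probability at least $1-(3W+\iota+2)e^{-\iota/2}$, for all $n\le e^{2W}$ and $0\le\lambda\le1/(2\mu)$,
$$\varphi_n(\lambda):=\sum_{i\le n}\log\big(1+\lambda(y_i-\mu)\big)\le\iota.$$

*Proof.* Let $\lambda_k=2^{-k}/\mu$ for $1\le k\le k_0=\lceil3W+\iota\rceil$. Each $e^{\varphi_n(\lambda_k)}$ is a martingale. So $\sup_n\varphi_n(\lambda_k)\le\iota/2$, except with probability $e^{-\iota/2}$ for each $k$. Since $\varphi_n$ is concave and $\varphi_n(0)=0$, this gives $\varphi_n(\lambda)\le\iota$ for all admissible $\lambda\ge\lambda_{k_0}$.

By Markov's inequality, $\sum_{i\le e^{2W}}y_i\le\mu e^{2W+\iota/2}$, except with probability $e^{-\iota/2}$. For $\lambda<\lambda_{k_0}$ we then have $\varphi_n(\lambda)\le\lambda_{k_0}\sum_{i\le n}y_i\le1$. ∎
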